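# Greedy-type m-term Approximation for Besov Classes with Mixed Smoothness: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the greedy-type algorithm of Ye and He attains the order of best $m$-term approximation, by a tensor product wavelet-type basis, of the Besov class $MB^r_{p,\theta}$ in $L_q$. Here $1<p,q<\infty$, $2\le\theta\le\infty$, $r>(1/p-1/q)_+$, and also $r>1/p-1/2$ if the dimension is at least two. One lemma, proved by choosing signs one at a time, serves for both the upper and the lower estimate. No Littlewood–Paley inequality is used. We also show that the last restriction on $r$ cannot be dropped.

## 1. Introduction

A signal or an image is often compressed by storing only a few terms of its wavelet expansion. The benchmark for such a method is the best $m$-term approximation. For a system $\Psi\subset L_q$, let $\Sigma_m(\Psi)$ consist of the linear combinations of $m$ or fewer of its elements. For a function $f$ and a class $F$, put
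$$\sigma_m(f,\Psi)_q:=\inf_{h\in\Sigma_m(\Psi)}\|f-h\|_q,\qquad \sigma_m(F,\Psi)_q:=\sup_{f\in F}\sigma_m(f,\Psi)_q .$$

Temlyakov [9] studied these quantities for classes with mixed smoothness and the basis $U^d$ of shifted Dirichlet kernels. Besov classes were treated by Dinh Dũng [4], Hansen and Sickel [6] and Balgimbayeva [1], among others; see the survey [5, Chapter 7]. For classical Besov classes, Birgé and Massart [3] found a compression algorithm that needs to know neither the smoothness of $f$ nor $q$. Ye and He [10] carried it over to mixed smoothness.

The upper estimate in [10] combines a Stechkin-type inequality in each dyadic block with the Littlewood–Paley theorem and a weighted Hölder inequality. It distinguishes cases in $p$, $q$ and $\theta$. A similar scheme appears in [2, Lemma 4.1 and Theorem 4.4]. The matching lower estimate is stated in [10] without proof.

We keep the classical block inequality, which we reprove, and simplify the rest in three ways.

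- An inequality for two numbers and a successive choice of signs replace the Littlewood–Paley theorem. Khintchine's inequality is not needed either.
- We work with one auxiliary exponent and one layer $|s|_1=n$ at a time, so a single computation covers all $p$, $q$ and $\theta$.
- The same choice of signs gives the lower estimate, with one test function for all parameters. This needs no reverse square function inequality, embedding theorem, or estimate of volumes, entropy or widths. The basis need not be orthogonal or localized.

Apart from the defining properties of the basis, the proofs of the two main theorems use only the inequalities of Hölder and Minkowski and Taylor's formula.

## 2. Main Results

We write $a_+=\max\{a,0\}$, $[a]$ for the integer part of $a$, and $|\Lambda|$ for the cardinality of $\Lambda$. The notation $A\ll B$ means $A\le cB$, and $A\asymp B$ means $A\ll B\ll A$. Constants may depend on $d$, the exponents, the basis and the function $L$ below. The torus $[0,1)^d$ has measure one, so $\|\cdot\|_v$ is nondecreasing in $v$.

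For $s\in\mathbb Z^d$, $s\ge0$, let $\rho(s)$ be the set of the $2^{|s|_1}$ dyadic boxes with sides $2^{-s_1},\dots,2^{-s_d}$, where $|s|_1=s_1+\dots+s_d$. The number of $s$ with $|s|_1=n$ is
$$b_n=\binom{n+d-1}{d-1}\asymp(n+1)^{d-1}.$$
We have $b_{J+k}\le b_Jb_k$, since each index of order $J+k$ is a sum of indices of orders $J$ and $k$.

Let $\Psi=\{\psi_I\}$ be a tensor product wavelet-type basis in the sense of [10]. Write $f=\sum_If_I\psi_I$ and $\delta_sf=\sum_{I\in\rho(s)}f_I\psi_I$. We use only the following parts of the setting of [10].

1) For $1<v<\infty$, $\Psi$ is an unconditional basis of $L_v$. Thus
$$\Big\|\sum_I\varepsilon_If_I\psi_I\Big\|_v\ll\|f\|_v,\qquad \varepsilon_I\in\{0,1,-1\}.\tag{1}$$

2) The normalization of the $\psi_I$ and the Marcinkiewicz property together say that, for $1<v<\infty$,
$$\Big\|\sum_{I\in\rho(s)}c_I\psi_I\Big\|_v\asymp2^{|s|_1(1/2-1/v)}\Big(\sum_{I\in\rho(s)}|c_I|^v\Big)^{1/v}.\tag{2}$$

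3) The Besov space with mixed smoothness is characterized by
$$\|f\|_{B^r_{p,\theta}}\asymp\Big(\sum_s\big(2^{r|s|_1}\|\delta_sf\|_p\big)^\theta\Big)^{1/\theta},\tag{3}$$
with a supremum if $\theta=\infty$. Its unit ball is $MB^r_{p,\theta}$.

The basis $U^d$ is an example for every $r>0$; see [9] and [2, Section 3].

Let $L:(0,1]\to(0,1]$ be nondecreasing, with
$$\lim_{x\to0}\frac{L(2x)}{L(x)}=1,\qquad\sum_{k\ge1}k^{d-1}L(2^{-k})<\infty.\tag{4}$$
One may take $L(x)=(1-\ln x)^{-d-1}$.

**Algorithm $A(L,J)_d$** ([10]). Fix an integer $J\ge0$. If $|s|_1\le J$, keep all the terms of $\delta_sf$. If $|s|_1=J+k$ with $k\ge1$, keep
$$K_s=\big[2^JL(2^{-k})\big]$$
terms with the largest $|f_I|$, breaking ties arbitrarily. The sum of the terms kept is $\tilde f_J$.

By (4), the number $N$ of terms kept satisfies
$$N\le\sum_{n\le J}2^nb_n+2^J\sum_{k\ge1}L(2^{-k})b_Jb_k\le C_0\,2^Jb_J.\tag{5}$$

Put
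$$u:=\begin{cases}\max\{p,q\},&d=1,\\ \max\{p,q,2\},&d\ge2,\end{cases}\qquad r_1:=\frac1p-\frac1u,\qquad\alpha:=\frac12-\frac1\theta .$$

**Theorem 1.** *Let $1<p,q<\infty$, $2\le\theta\le\infty$ and $r>r_1$. For all $f\in B^r_{p,\theta}$ and $J\ge0$,*
$$\|f-\tilde f_J\|_q\ll2^{-rJ}(J+1)^{(d-1)(1/2-1/\theta)}\|f\|_{B^r_{p,\theta}}.$$

**Theorem 2.** *Under the same assumptions, for $m\ge2$,*
$$\sigma_m(MB^r_{p,\theta},\Psi)_q\asymp m^{-r}(\ln m)^{(d-1)(r+1/2-1/\theta)}.$$

The threshold displayed in [10] is $(1/p-1/q)_+$. It equals $r_1$ unless $d\ge2$ and $p,q<2$. In that case the two theorems are false for every $r$ with $(1/p-1/q)_+<r\le r_1$, by the next result.

**Theorem 3.** *Let $d\ge2$, $1<p,q<\infty$, $2\le\theta\le\infty$ and $0<r\le1/p-1/2$. Then*
$$\limsup_{m\to\infty}\frac{\sigma_m(MB^r_{p,\theta},\Psi)_q}{m^{-r}(\ln m)^{(d-1)(r+1/2-1/\theta)}}=\infty,$$
*and the estimate of Theorem 1 fails for every $L$ satisfying (4).*

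**Remark 1.** By (5) and Theorems 1 and 2, one algorithm, independent of $p,q,r,\theta$, is optimal in order throughout the range of those theorems.

**Remark 2.** Several formulas are corrupted in the text of [10] available to us. We have read $K_s$ and the series in (4) so that they agree with the count of terms made there. The convergence of that series plays no part in the estimate of Theorem 1. The logarithmic exponent in Theorem 2 has also been restored.

That text shows the power $d(1/2-1/\theta)$ of $J$ in Theorem 1, which gives a weaker bound than ours. The two powers agree at $\theta=2$, so the range of $r$ must be corrected under either reading.

## 3. Proofs of Main Results

The following lemma is used for both the upper and the lower estimates.

**Lemma 1.** *Let $2\le v<\infty$, and let $g_1,\dots,g_l$ be finite linear combinations of pairwise disjoint subsets of $\Psi$. Then, uniformly in $l$,*
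$$\Big\|\sum_ig_i\Big\|_v^2\ll\sum_i\|g_i\|_v^2 .$$
*For $v=2$ the reverse inequality also holds.*

**Proof.** There is $C=C(v)$ such that, for all $a,b\in\mathbb C$,
$$\Big(\frac{|a+b|^v+|a-b|^v}2\Big)^{2/v}\le|a|^2+C|b|^2 .$$
Indeed, if $|b|\ge|a|/2$, the left side is at most $9|b|^2$. Otherwise we may assume $a=1$. On the disc $|b|\le1/2$ the left side is then a smooth even function of $b$ with value $1$ at $0$, so it is $1+O(|b|^2)$.

Raise this inequality to the power $v/2$, integrate, and apply Minkowski's inequality in $L_{v/2}$. For $x,y\in L_v$ we get
$$\min_\pm\|x\pm y\|_v^2\le\big\||x|^2+C|y|^2\big\|_{v/2}\le\|x\|_v^2+C\|y\|_v^2 .$$
Choosing the signs one after another gives $\|\sum\pm g_i\|_v^2\le C\sum\|g_i\|_v^2$. By (1), removing the signs changes the norm by at most a constant factor.

For the reverse inequality, choose the signs using $\max_\pm\|x\pm y\|_2^2\ge\|x\|_2^2+\|y\|_2^2$ instead. ∎

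**Proof of Theorem 1.** Let $|s|_1=n=J+k$ with $k\ge1$, and let $R_s$ be the discarded part of $\delta_sf$. Put
$$\mu_k=2^{-k}L(2^{-k}),\qquad A^p=\sum_{I\in\rho(s)}|f_I|^p .$$
A discarded coefficient is the smallest in modulus among $K_s+1>\mu_k2^n$ coefficients, namely itself and those kept. Its modulus is therefore at most $A(\mu_k2^n)^{-1/p}$. Writing $|f_I|^u=|f_I|^{u-p}|f_I|^p$, we obtain
$$\Big(\sum_{I\in\rho(s)\text{ discarded}}|f_I|^u\Big)^{1/u}\le A(\mu_k2^n)^{-r_1}.$$
By (2), this says that $\|R_s\|_u\ll\mu_k^{-r_1}\|\delta_sf\|_p$.

Now apply Lemma 1, then Hölder's inequality for a sum of $b_n$ terms, and (3):
$$\Big\|\sum_{|s|_1=n}R_s\Big\|_u\ll\mu_k^{-r_1}\Big(\sum_{|s|_1=n}\|\delta_sf\|_p^2\Big)^{1/2}\ll\mu_k^{-r_1}\,b_n^{\alpha}\,2^{-rn}\|f\|_{B^r_{p,\theta}} .$$
(For $d=1$ the sum has one term and the lemma is not needed.)

We have $f-\tilde f_J=\sum_{|s|_1>J}R_s$ in $L_p$. Since $u\ge\max\{p,q\}$ and $b_n\le b_Jb_k$, summing over the layers gives
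$$\|f-\tilde f_J\|_q\ll2^{-rJ}b_J^\alpha\|f\|_{B^r_{p,\theta}}\sum_{k\ge1}2^{-(r-r_1)k}\,b_k^\alpha\,L(2^{-k})^{-r_1}.$$
The ratio of consecutive terms of the last series tends to $2^{-(r-r_1)}<1$, so the series converges. ∎

**Lemma 2.** *Let $1<q<\infty$ and $f=\sum_{I\in\Lambda}\psi_I$, where $\Lambda$ is finite and nonempty. For $m\le|\Lambda|/2$,*
$$\sigma_m(f,\Psi)_q\gg|\Lambda|^{3/2}\big/\|f\|_4^2 .$$

**Proof.** Given $h\in\Sigma_m(\Psi)$, let $g$ be the sum of those $\psi_I$, $I\in\Lambda$, that do not occur in $h$. There are at least $|\Lambda|/2$ of them, and $\|\psi_I\|_2\asymp1$, so $\|g\|_2\gg|\Lambda|^{1/2}$ by Lemma 1. The function $g$ is obtained by deleting terms from $f-h$, and also by deleting terms from $f$. Hence (1) and Hölder's inequality give
$$\|f-h\|_q\gg\|g\|_q\ge\|g\|_1\ge\frac{\|g\|_2^3}{\|g\|_4^2}\gg\frac{|\Lambda|^{3/2}}{\|f\|_4^2}.\qquad∎$$

**Proof of Theorem 2.** Put $M_n=2^nb_n$, so that $2\le M_{n+1}/M_n\le2d$. Whenever $M_n\asymp m$,
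$$2^{-rn}b_n^\alpha=M_n^{-r}b_n^{r+\alpha}\asymp m^{-r}(\ln m)^{(d-1)(r+\alpha)}.\tag{6}$$

For the upper estimate, take the largest $J$ with $C_0M_J\le m$ and use (5), Theorem 1 and (6). The finitely many $m<C_0$ are covered by $\|f\|_q\ll\|f\|_{B^r_{p,\theta}}$. This follows from Theorem 1 with $J=0$, because $\tilde f_0$ involves only a fixed finite set of blocks.

For the lower estimate, take the least $n$ with $M_n\ge2m$, and let
$$f=\sum_{|s|_1=n}\ \sum_{I\in\rho(s)}\psi_I .$$
By (2), each of its $b_n$ blocks has norm $\asymp2^{n/2}$ both in $L_4$ and in $L_p$. Thus $\|f\|_4^2\ll M_n$ by Lemma 1, and $\|f\|_{B^r_{p,\theta}}\asymp2^{(r+1/2)n}b_n^{1/\theta}$ by (3). Lemma 2 gives
$$\sigma_m(MB^r_{p,\theta},\Psi)_q\ge\frac{\sigma_m(f,\Psi)_q}{\|f\|_{B^r_{p,\theta}}}\gg\frac{M_n^{1/2}}{2^{(r+1/2)n}b_n^{1/\theta}}=2^{-rn}b_n^\alpha,$$
and (6) finishes the proof. ∎

The two main theorems are now proved. The remaining argument only shows that the extra restriction on $r$ is necessary.

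**Proof of Theorem 3.** Let $T\ge1$ be an integer and $J=2^T$. All constants below are independent of $T$. Let $Q$ be the number of $s$ with $J<|s|_1\le J+T$. Then $Q\asymp TJ^{d-1}$, and $Q\ge2^T$ because $d\ge2$.

Split each of these sets $\rho(s)$ into $2^J$ groups of equal size. This gives $M=2^JQ$ groups in all. Independently for each group $G$, let $X_G=\pm\psi_I$, where the sign and the index $I\in G$ are independent and uniformly distributed. In the expansion of $|\sum X_G|^4$, a product has mean zero unless each group occurs in it an even number of times. Hence
$$\mathbb E\Big\|\sum_GX_G\Big\|_4^4\le\sum_G\mathbb E\|X_G\|_4^4+3\Big\|\sum_G\mathbb E|X_G|^2\Big\|_2^2 .\tag{7}$$

By (2), $\|X_G\|_4^4\ll2^{J+T}\le M$. For each $s$ we also have, with independent random signs,
$$\sum_{G\subset\rho(s)}\mathbb E|X_G|^2=2^{J-|s|_1}\sum_{I\in\rho(s)}|\psi_I|^2=2^{J-|s|_1}\,\mathbb E\Big|\sum_{I\in\rho(s)}\pm\psi_I\Big|^2 .$$
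By (2) with $v=4$, this function has $L_2$ norm $\ll2^J$. Both terms on the right of (7) are therefore $\ll M^2$.

Fix an outcome with $\|\sum X_G\|_4^4\ll M^2$ and remove the signs by (1). We obtain $f=\sum_{I\in\Lambda}\psi_I$ with $|\Lambda|=M$ and $\|f\|_4^2\ll M$. Each of its $Q$ blocks has $2^J$ terms. Since $r\le1/p-1/2$, these blocks satisfy
$$2^{r|s|_1}\|\delta_sf\|_p\asymp2^{|s|_1(r+1/2-1/p)}2^{J/p}\le2^{J(r+1/2)} .$$
Take $m=M/2$, so that $\ln m\asymp J$. Lemma 2 and (3) give
$$\sigma_m(MB^r_{p,\theta},\Psi)_q\gg\frac{M^{1/2}}{2^{J(r+1/2)}Q^{1/\theta}}=M^{-r}Q^{r+\alpha}\asymp T^{r+\alpha}\,m^{-r}(\ln m)^{(d-1)(r+\alpha)} .$$
As $r+\alpha>0$, letting $T\to\infty$ proves the first assertion. The estimate of Theorem 1, together with (5) and (6), would contradict it. ∎

## 4. Acknowledgements

The algorithm and Theorems 1 and 2, apart from the corrections explained above, are taken from Ye and He [10], who built on [3]. The devices combined here are classical. The bound for the discarded coefficients is Stechkin's lemma; see [5, Section 7.4]. Lemma 1 is the standard choice of signs in a uniformly smooth space; compare Lindenstrauss [7]. The comparison of the $L_1$, $L_2$ and $L_4$ norms in Lemma 2 goes back to Littlewood [8]. Changes of order at small mixed smoothness are a known phenomenon (see [5]), and we claim no priority for Theorem 3. The papers [1], [3], [4], [6] and [9] are cited for their results; we have not compared their proofs with ours line by line.

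## References

[1] Sh. A. Balgimbayeva, Nonlinear approximation of function spaces of mixed smoothness, *Siberian Math. J.* 56 (2015), 262–274.

[2] D. Bazarkhanov and V. Temlyakov, Nonlinear tensor product approximation of functions, *J. Complexity* 31 (2015); arXiv:1409.1403.

[3] L. Birgé and P. Massart, An adaptive compression algorithm in Besov spaces, *Constr. Approx.* 16 (2000), 1–36.

[4] Dinh Dũng, Continuous algorithms in $n$-term approximation and non-linear widths, *J. Approx. Theory* 102 (2000), 217–242.

[5] Dinh Dũng, V. Temlyakov and T. Ullrich, *Hyperbolic Cross Approximation*, arXiv:1601.03978.

[6] M. Hansen and W. Sickel, Best $m$-term approximation and Sobolev–Besov spaces of dominating mixed smoothness: the case of compact embeddings, *Constr. Approx.* 36 (2012), 1–51.

[7] J. Lindenstrauss, On the modulus of smoothness and divergent series in Banach spaces, *Michigan Math. J.* 10 (1963), 241–252.

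[8] J. E. Littlewood, On bounded bilinear forms in an infinite number of variables, *Quart. J. Math.* 1 (1930), 164–174.

[9] V. N. Temlyakov, Greedy algorithms with regard to multivariate systems with special structure, *Constr. Approx.* 16 (2000), 399–425.

[10] P. Ye and Q. He, *An Greedy-type Algorithm in m-term Approximation for Besov Class with Mixed Smoothness*.
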